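\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\title{The Gradient Norm Also Shrinks the KL Term in PAC-Bayesian Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known PAC-Bayesian bounds that use the average input gradient of the loss scale at best as $\sqrt{K/m}$, where $K$ is the KL-divergence and $m$ is the sample size. No estimate of the moment generating function of the loss can improve this order. We show that it is nevertheless not the true rate. With only an on-average bounded loss and gradient norm, $K$ can be replaced by $K/\Gamma$, where $\Gamma$ is an explicit function of the first $K$ eigenvalues of the data distribution. The bound covers all finite Gaussian mixtures and needs no label balance. In fixed dimension it improves the rate by a factor $\log m$ and tends to zero for all $K=o(m\log m)$. If the loss has a moment of order above two, the improvement is polynomial. For a standard Gaussian in dimension at least four, we prove that the first rate is optimal up to a constant over a wide range of $K$, and that the second is optimal up to logarithms.
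\end{abstract}

\section{Introduction}

The loss of a deep net is usually unbounded and has a very large Lipschitz constant, while its average value and average input gradient can be moderate. \citet{gat} turned this observation into a PAC-Bayesian bound. Suppose that each class is Gaussian with variances at most $\sigma^2$, that the loss is balanced across labels, and that $\E\ell\le b$ and $\E\|\nabla_x\ell\|^2\le g$. Their main result (Theorem 3.5) bounds the generalization gap of a posterior $q$ by
\begin{equation}\label{eq:gat}
\frac{\lambda e^b\sigma^2g}{2m}+\frac{KL(q\|p)+\log(1/\delta)}{\lambda},\qquad 0<\lambda\le m .
\end{equation}
Later work averages the gradient over the posterior, weakens the assumption on the data, and optimizes $\lambda$ \citep{casado,haddouche}. For $KL(q\|p)=K$, the leading term of all these bounds is at best of order $\sqrt{\sigma^2gK/m}$. \citet{gat} leave the treatment of the KL term to future work.

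In this work, we show that the gradient norm also reduces the price of the KL-divergence. The factor $\sigma^2$ is the inverse of the first eigenvalue of the Gaussian Dirichlet form. A posterior needs about $K$ orthogonal functions of the input to spend $K$ nats efficiently on overfitting, and only a few functions have an eigenvalue close to the first one. The first $K$ eigenvalues should therefore all enter the bound.

We split the loss into a low-frequency part, a remainder and a tail. The low-frequency part converges uniformly, at no cost in KL (Lemma~\ref{lem:low}). The remainder has a small variance and is handled by a change of measure (Lemma~\ref{lem:high}). A log-Sobolev inequality controls the tail (Lemma~\ref{lem:tail}).

\medskip\noindent\textbf{Our contributions:}
(1) We replace $K$ by $K/\Gamma$, under weaker assumptions than those of Equation~\eqref{eq:gat} (Theorem~\ref{thm:main}).
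(2) We prove a matching lower bound (Theorem~\ref{thm:lower}). For example, let $x\sim\N(0,I_d)$, $b=g=1$ and $m^\gamma\le K\le m^{1-\gamma}$ for a fixed $\gamma>0$. Then the worst-case gap is of exact order
\begin{equation}\label{eq:rates}
\sqrt{\frac{K}{m\Gamma}},\qquad
\Gamma\asymp\begin{cases}
(\log K)^2/d, & 4\le d\le\log K,\\[2pt]
1+\dfrac{\log K}{\log(ed/\log K)}, & d\ge\log K .
\end{cases}
\end{equation}
(3) If the loss also has a bounded moment of order $r>2$, we show that in fixed dimension $d\ge4$ the rate for $K\le m$ is $K^{1/2-1/d}/\sqrt m+(K/m)^{1-1/r}$, up to logarithms (Theorems~\ref{thm:moment} and~\ref{thm:lowermoment}).

\section{Background}

The data distribution $D$ is a mixture. A component $u\in\{1,\dots,N\}$ is drawn with probability $D_u>0$. It determines the label $y$, and $x\sim\N(\mu_u,\Sigma_u)$ in $\R^d$ with $\Sigma_u$ positive definite. Several components may share a label, and the learner need not observe $u$. Let $\sigma^2$ be the largest eigenvalue of the matrices $\Sigma_u$.

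The loss $\ell(w,x,y)\ge0$ is measurable, and locally Lipschitz in $x$. Its risk is $L_D(w)$, and its average over an i.i.d.\ sample $S$ of size $m$ is $L_S(w)$. Put
\[
L_u(w)=\E[\ell(w,x,y)\mid u],\qquad G(w)=\E_D\|\nabla_x\ell(w,x,y)\|^2,\qquad \omega(w)=\max_uL_u(w)-\min_uL_u(w).
\]
We assume throughout that $L_u(w)\le b$ for all $u$ and $w$, where $b>0$. For a posterior $q$, write $G_q=\E_qG(w)$, $\omega_q=\E_q\omega(w)\le b$ and $\gap(q)=\E_q[L_D(w)-L_S(w)]$. The prior $p$ is arbitrary and independent of $S$.

\citet{gat} take one component per label and require that $\E[e^{-\alpha\ell}\mid y]$ not depend on $y$. Differentiating at $\alpha=0$ gives $L_u(w)=L_D(w)$. Their assumptions therefore imply the ones above, with $\omega_q=0$ and $G_q\le g$.

We write $Pf$ and $P_mf$ for the population and sample means of a function of $z=(x,u)$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute except for the dependence shown by subscripts.

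\subsection{PAC-Bayesian bounds}

The Donsker--Varadhan inequality states that $\E_qX\le KL(q\|p)+\log\E_pe^X$. Combined with Markov's inequality, it shows that if $\E_Se^{X(w,S)}\le1$ for every $w$, then with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:pb}
\E_qX(w,S)\le KL(q\|p)+t\qquad\text{for all }q .
\end{equation}
This yields the bound $\gap(q)\le[C(\lambda,p)+KL(q\|p)+t]/\lambda$ of \citet{alquier}, whose complexity term is $C(\lambda,p)=\log\E_p\E_Se^{\lambda(L_D(w)-L_S(w))}$. Equation~\eqref{eq:gat} comes from estimating this term.

Even the exact value of $C(\lambda,p)$ cannot give a worst-case rate below $\sqrt{K/m}$, in any dimension. To see this, take $x\sim\N(0,I_d)$ and $\ell=1+\sin x_1$, for which $b=g=1$ are valid. Let $a=\min\{1,\sqrt{K/m}\}$. The law with density $1-a\sin x_1$ relative to $D$ has KL-divergence at most $a^2$ from $D$. The Donsker--Varadhan inequality gives $C(\lambda,p)\ge\lambda a\,\E\sin^2x_1-ma^2$, and hence
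\begin{equation}\label{eq:barrier}
\inf_{\lambda>0}\frac{C(\lambda,p)+K}{\lambda}\ge0.4\min\{1,\sqrt{K/m}\}.
\end{equation}
The same example applies to the oracle bound of \citet{casado}, which uses the exact cumulant generating function of each model.

\subsection{Spectrum and concentration}

The following facts about Gaussian measures can be found in \citet{bgl}. Each component satisfies the log-Sobolev inequality of \citet{gross},
\begin{equation}\label{eq:lsi}
\ent[f^2]:=\E[f^2\log f^2]-\E[f^2]\log\E[f^2]\le2\sigma^2\,\E\|\nabla f\|^2 .
\end{equation}
Call $F$ \emph{centered} if $\E[F\mid u]=0$. The centered functions in $L^2(P)$ have an orthonormal basis of Hermite polynomials, one for each component $u$ and each multi-index $\nu\in\mathbb N_0^d\setminus\{0\}$. The corresponding eigenvalue of the Dirichlet form is $\sum_i\nu_i/\sigma_{u,i}^2$, where $\sigma_{u,i}^2$ are the eigenvalues of $\Sigma_u$. We list the basis as $e_1,e_2,\dots$ so that the inverse eigenvalues satisfy $\sigma^2\ge\pi_1\ge\pi_2\ge\cdots>0$. Every centered, locally Lipschitz $F$ with $P\|\nabla_xF\|^2<\infty$ lies in $L^2(P)$, and
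\begin{equation}\label{eq:spec}
\sum_{j\ge1}\frac{\langle F,e_j\rangle^2}{\pi_j}\le P\|\nabla_xF\|^2 .
\end{equation}
Let $T_n=\pi_1+\dots+\pi_n$, and let $\Pi_n$ be the orthogonal projection on the span of $e_1,\dots,e_n$. We also need a concentration inequality for suprema.

\begin{theorem}[\citealp{bousquet}]\label{thm:bousquet}
Let $Z=\sup_f(P-P_m)f$ over a countable class with $\mathrm{Var}(f)\le v$ and $|f-Pf|\le M$. With probability at least $1-e^{-t}$,
\[
Z\le\E Z+\sqrt{\frac{2t(v+2M\E Z)}m}+\frac{Mt}{3m}\le2\E Z+\sqrt{\frac{2vt}m}+\frac{4Mt}{3m}.
\]
\end{theorem}

\section{PAC-Bayesian bounds with higher eigenvalues}

Fix an integer $n\ge0$, numbers $B,g,\lambda>0$ and $\delta\in(0,1)$, and set $t=\log(4/\delta)$. Let $\clip$ be the projection of $\R$ on $[-b,B]$. For $w$ with $G(w)<\infty$, define
\[
F_w=\ell(w,x,y)-L_u(w),\qquad H_w=\clip(\Pi_nF_w),\qquad R_w=\clip(F_w)-H_w .
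\]
Since $F_w\ge-b$, we have $F_w=H_w+R_w+(F_w-B)_+$. The last term lies between $0$ and $(\ell-B)_+$. If $\hat D_u$ denotes the frequency of $u$ in the sample, it follows that
\begin{equation}\label{eq:split}
L_D(w)-L_S(w)\le(P-P_m)H_w+(P-P_m)R_w+P(\ell-B)_++\sum_u(D_u-\hat D_u)L_u(w).
\end{equation}

\noindent\textbf{1) Uniform bound for the low frequencies:} The gradient norm confines $\Pi_nF_w$ to an ellipsoid, whatever the architecture of the model.

\begin{lemma}\label{lem:low}
With probability at least $1-\delta/3$, every $w$ with $G(w)<\infty$ satisfies
\[
(P-P_m)H_w\le\Big(1+\frac{G(w)}g\Big)U,\qquad U=4\sqrt{\frac{gT_n}m}+\sqrt{\frac{2\sigma^2gt}m}+\frac{4(B+b)t}{3m}.
\]
\end{lemma}
\begin{proof}
For an integer $i\ge1$, let $Z_i$ be the supremum of $(P-P_m)\clip(\sum_{j\le n}\theta_je_j)$ over all $\theta$ with $\sum_j\theta_j^2/\pi_j\le ig$. By continuity we may restrict $\theta$ to a countable set. Let $\epsilon_1,\dots,\epsilon_m$ be independent random signs. We symmetrize, remove the $1$-Lipschitz map $\clip$ by the contraction principle \citep{lt}, and apply Cauchy--Schwarz:
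\[
\E Z_i\le2\sqrt{ig}\;\E\Big[\sum_{j\le n}\pi_j\Big(\frac1m\sum_{l=1}^m\epsilon_le_j(z_l)\Big)^2\Big]^{1/2}\le2\sqrt{\frac{igT_n}m}.
\]
Each function in the class takes values in $[-b,B]$ and has second moment at most $\sum_j\theta_j^2\le i\sigma^2g$. Theorem~\ref{thm:bousquet}, with $it$ in place of $t$, gives $\Pr(Z_i>iU)\le e^{-it}$. These probabilities sum to at most $1/(e^t-1)\le\delta/3$. By Equation~\eqref{eq:spec}, $H_w$ belongs to the class with $i=\lfloor G(w)/g\rfloor+1$.
\end{proof}

\noindent\textbf{2) Change of measure for the remainder:} Only $R_w$ pays for the KL-divergence, and its variance is governed by $\pi_{n+1}$. Let $\psi(a)=(e^a-1-a)/a^2$, which is increasing on $\R$.

\begin{lemma}\label{lem:high}
With probability at least $1-\delta/4$, every $q$ with $G_q<\infty$ satisfies
\[
\E_q(P-P_m)R_w\le\frac{KL(q\|p)+t}\lambda+\frac\lambda m\,\psi\Big(\frac{\lambda(B+b)}m\Big)\pi_{n+1}G_q .
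\]
\end{lemma}
\begin{proof}
Set $R_w=0$ when $G(w)=\infty$. Otherwise $|R_w|\le|F_w-\Pi_nF_w|$, so Equation~\eqref{eq:spec} gives $PR_w^2\le\pi_{n+1}G(w)$. Let $\alpha=\lambda/m$ and $\psi_0=\psi(\alpha(B+b))$. Since $R_w\ge-(B+b)$, we have $e^{-\alpha R_w}\le1-\alpha R_w+\psi_0\alpha^2R_w^2$, as in the proof of Bennett's inequality. By independence,
\[
\E_S\exp\big(\lambda(P-P_m)R_w-m\psi_0\alpha^2PR_w^2\big)\le1 .
\]
Apply Equation~\eqref{eq:pb} and divide by $\lambda$.
\end{proof}

\noindent\textbf{3) Log-Sobolev bound for the tail:} This step is the usual passage from a log-Sobolev inequality to a measure--capacity inequality \citep[Chapter 8]{bgl}.

\begin{lemma}\label{lem:tail}
If $B>2b$, then $P(\ell-B)_+\le\sigma^2G(w)\big/\big(B\log\frac B{2b}\big)$.
\end{lemma}
\begin{proof}
Work within one component, and let $f=(\ell-B/2)_+$. Markov's inequality gives $\Pr(f\ne0)\le2b/B$, so Jensen's inequality gives $\ent[f^2]\ge\E[f^2]\log\frac B{2b}$. Moreover, $(\ell-B)_+=(f-B/2)_+\le f^2/(2B)$. Apply Equation~\eqref{eq:lsi} and average over the components.
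\end{proof}

We first collect the terms with all parameters left free.

\begin{theorem}\label{thm:general}
With probability at least $1-\delta$, every $q$ with $G_q<\infty$ satisfies
\begin{align}
\gap(q)\le{}&\frac{KL(q\|p)+t}\lambda+\frac\lambda m\,\psi\Big(\frac{\lambda(B+b)}m\Big)\pi_{n+1}G_q+\Big(1+\frac{G_q}g\Big)U\notag\\
&+\E_qP(\ell-B)_++\omega_q\sqrt{\frac{N+t}m}.\label{eq:general}
\end{align}
This also holds for non-Gaussian components, provided that Equation~\eqref{eq:spec} holds for an orthonormal basis of the centered functions and numbers $\sigma^2\ge\pi_1\ge\pi_2\ge\cdots>0$.
\end{theorem}
\begin{proof}
The last sum in Equation~\eqref{eq:split} is at most $\omega(w)V$, where $V=\frac12\sum_u|D_u-\hat D_u|$. We have $\E V\le\frac12\sqrt{N/m}$. By McDiarmid's inequality, $V\le\frac12\sqrt{N/m}+\sqrt{t/(2m)}\le\sqrt{(N+t)/m}$ with probability at least $1-\delta/4$. Combine this with Lemmas~\ref{lem:low} and~\ref{lem:high}. Their proofs use the Gaussian assumption only through Equation~\eqref{eq:spec}.
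\end{proof}

Without projection or clipping, the argument reduces to a routine combination of the Bennett and Poincar\'e inequalities. Indeed, if $\omega=0$, the proof of Lemma~\ref{lem:high} applied to $F_w\ge-b$ gives
\[
\gap(q)\le\frac{KL(q\|p)+\log(1/\delta)}\lambda+\frac\lambda m\,\psi\Big(\frac{\lambda b}m\Big)\sigma^2G_q .
\]
This contains Equation~\eqref{eq:gat}, because $\psi(b)\le e^b/2$. It is still subject to Equation~\eqref{eq:barrier}. To go further we take $n=K$.

\subsection{On-average bounded losses}

For an integer $K\ge1$, define
\begin{equation}\label{eq:gamma}
k=\frac{\sigma^2K}{T_K},\qquad\Lambda=\log\Big(e+\frac{\sigma^2g}{b^2}\cdot\frac{m\log(1+k)}K\Big),\qquad\Gamma=\Lambda\log\Big(1+\frac k\Lambda\Big).
\end{equation}
Thus $k\in[1,K]$ is the harmonic mean of the first $K$ eigenvalues, divided by the first one. For every $\Lambda\ge1$ we have $\log(1+k)\le\Gamma\le k$. Our main result is the following.

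\begin{theorem}\label{thm:main}
Fix $K$, $g$ and $\delta$, and let $\varepsilon=(K/\Gamma+t)/m$ with $t=\log(4/\delta)$. With probability at least $1-\delta$, every posterior with $KL(q\|p)\le K$ and $G_q\le g$ satisfies
\[
\E_{w\sim q}[L_D(w)]\le\E_{w\sim q}[L_S(w)]+40\Big(\sqrt{\sigma^2g\,\varepsilon}+b\,\varepsilon\Big)+\omega_q\sqrt{\frac{N+t}m}.
\]
\end{theorem}
\begin{proof}
Let $\Lambda\ge1$ be arbitrary for now, and define $\Gamma$ and $\varepsilon$ from it. Put $v=\sigma^2g$ and $h=\log(1+k/\Lambda)$. Apply Theorem~\ref{thm:general} with
\[
n=K,\qquad B=\max\Big\{\frac1\Lambda\sqrt{\frac v\varepsilon},\ 2be^{\Lambda/4}\Big\},\qquad\lambda=\frac{mh}{B+b}.
\]
We use $B+b\le1.5B$, $\log2\le\Gamma\le k$, $\pi_{K+1}\le\sigma^2/k$ and $h\psi(h)\le(e^h-1)/2=k/(2\Lambda)$. The first four terms of Equation~\eqref{eq:general} are then bounded as follows, the fourth by Lemma~\ref{lem:tail}:
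\begin{align*}
\frac{K+t}\lambda&\le\frac{1.5B\Lambda(K+t)}{m\Gamma}\le2.2B\Lambda\varepsilon,\\
\frac\lambda m\psi(h)\pi_{K+1}g&\le\frac v{2B\Lambda},\\
2U&\le8\sqrt{\frac{vK}{m\Gamma}}+\sqrt{\frac{8vt}m}+\frac{4Bt}m\le8.5\sqrt{v\varepsilon}+4B\Lambda\varepsilon,\\
\E_qP(\ell-B)_+&\le\frac{4v}{B\Lambda}.
\end{align*}
Since $v/(B\Lambda)\le\sqrt{v\varepsilon}$, their sum is at most
\begin{equation}\label{eq:sum}
13\sqrt{v\varepsilon}+6.2\max\big\{\sqrt{v\varepsilon},\ 2\Lambda e^{\Lambda/4}b\varepsilon\big\}.
\end{equation}

Suppose that $t\le K/\log(1+k)$, and take $\Lambda$ from Equation~\eqref{eq:gamma}. Then $\varepsilon\le2K/(m\log(1+k))$, so $e^\Lambda\le e+2v/(b^2\varepsilon)$. As $2\Lambda e^{\Lambda/4}\le3e^{\Lambda/2}$, the maximum in Equation~\eqref{eq:sum} is at most $4.25\sqrt{v\varepsilon}+5b\varepsilon$. The claim follows.

If $t>K/\log(1+k)$, use Equation~\eqref{eq:sum} with $\Lambda=1$. The corresponding value $\varepsilon_1$ is at most $2t/m$, which is at most twice the $\varepsilon$ of the statement. The sum is at most $19.2\sqrt{v\varepsilon_1}+16b\varepsilon_1$, and the claim follows again.
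\end{proof}

Under the assumptions of \citet{gat} the last term of the bound vanishes. In general it depends neither on $K$ nor on the distances between the components. The budget $K$ can be chosen after seeing the data, by applying the theorem to $K=2^i$ with confidence parameter $\delta/((i+1)(i+2))$ for all $i\ge0$. The same can be done for $g$.

For one isotropic Gaussian and $d,K\ge2$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:k}
k\asymp1+\frac{\log K}{\log(ed/\log K)}\quad\text{if }K\le e^d,\qquad k\asymp dK^{1/d}\quad\text{if }K\ge e^d .
\end{equation}
If $b^2=\sigma^2g$ and $m^\gamma\le K\le m^{1-\gamma}$, then $\Lambda\asymp\log K$, which gives the value of $\Gamma$ in Equation~\eqref{eq:rates}. With $N$ components of covariance $\sigma^2I_d$, each eigenvalue is repeated $N$ times, so $K/N$ takes the place of $K$ in Equation~\eqref{eq:k}. For a given $\sigma^2$, anisotropy can only increase $k$.

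The bound can also be informative when $K\ge m$. Fix $b,g,\sigma,N$ and $\delta$, and recall that $\Gamma\ge\log(1+k)$. If $d=m^{o(1)}$, the bound tends to zero for $K=O(m)$. If $d$ is fixed, it tends to zero for $K=o(m\log m)$.

\subsection{Losses with a higher moment}

In low dimension, the gain in Theorem~\ref{thm:main} is limited by the tail term. Any moment of order above two makes the gain polynomial.

\begin{theorem}\label{thm:moment}
Let $d\ge3$, $r\in(2,\infty]$, $M\ge b$ and $K+t\le m$. With probability at least $1-\delta$, every posterior with $KL(q\|p)\le K$, $G_q\le g$ and $\|\ell\|_{L^r(q\otimes D)}\le M$ satisfies
\[
\gap(q)\le C\Bigg[\sqrt{\frac{\sigma^2gN^{2/d}K^{1-2/d}\log(4dm/\delta)}m}+M\Big(\frac{K+t}m\Big)^{1-1/r}+b\sqrt{\frac{N+t}m}\Bigg].
\]
\end{theorem}
\begin{proof}
Let $R^2=2\log(4dm/\delta)$. Let $D'$ be $D$ conditioned on $\Sigma_u^{-1/2}(x-\mu_u)\in[-R,R]^d$. The excluded event has the same probability $\beta\le\delta/(2m)$ in every component. With probability at least $1-\delta/2$ no example is excluded, and conditionally on this the sample is i.i.d.\ from $D'$. Passing to $D'$ at most doubles $b$, $G_q$ and the $r$-th moment. By H\"older's inequality, $\E_qL_D\le\E_qL_{D'}+M\beta^{1-1/r}$.

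We next bound the spectrum of $D'$. Let $0=\lambda_0<\lambda_1<\cdots$ be the Neumann eigenvalues of $-f''+xf'$ on $[-R,R]$. If $f$ is a nonconstant eigenfunction, then $e^{-x^2/4}f'$ is a Dirichlet eigenfunction of $-\partial_x^2+x^2/4+1/2$ with the same eigenvalue. By the min--max principle, comparison with this operator on $\R$ and with $-\partial_x^2$ on $[-R,R]$ gives $\lambda_i\ge\max\{1,i^2/R^2\}$ for $i\ge1$.

Order the product eigenfunctions, indexed by $(u,\nu)$ with $\nu\ne0$, by increasing $\|\nu\|_\infty$. The $j$-th one satisfies $j\le N(2\|\nu\|_\infty)^d$. Hence Equation~\eqref{eq:spec} holds for $D'$ with
\[
\pi_j=\sigma^2\min\{1,4R^2(N/j)^{2/d}\},\qquad T_K\le12\sigma^2R^2N^{2/d}K^{1-2/d}.
\]
Let $\varepsilon=(K+t)/m$. Apply Theorem~\ref{thm:general} to $D'$, with $2b,2g,\delta/2$ in place of $b,g,\delta$, and with
\[
n=K,\qquad B=M\varepsilon^{-1/r}\ge b,\qquad\frac\lambda m=\min\Big\{\frac1{3B},\sqrt{\frac\varepsilon{\pi_{K+1}g}}\Big\}.
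\]
The argument of $\psi$ is at most one, and $\pi_{K+1}(K+t)\le T_K+\sigma^2t$. So the first three terms are at most $C\sqrt{g(T_K+\sigma^2t)/m}+CB\varepsilon$. The tail term is at most $2M^rB^{1-r}=2B\varepsilon$, and it is zero if $r=\infty$. We conclude using $\omega_q\le2b$, $t\le R^2$ and $\beta\le\varepsilon$.
\end{proof}

\section{Lower bounds}

In this section $x\sim\N(0,I_d)$, $N=1$, and the losses ignore the label. They are therefore balanced in the sense of \citet{gat}.

\medskip\noindent\textbf{A model that overfits:} All our examples come from one model with Fourier features. Its posterior lowers the loss at the training points that fall in a set of probability $\rho$.

\begin{lemma}\label{lem:model}
There is an absolute constant $C_0\ge1$ with the following property. Let either
\[
\text{(a) }\rho=1,\ \eta>0,\ d'=d,\qquad\text{or}\qquad\text{(b) }0<\rho\le\tfrac12,\ \eta\ge1,\ d'=d-1 .
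\]
Suppose that $\kappa:=\eta^2m\rho/2\ge1$. Let $\Omega\subset\mathbb N_0^{d'}\setminus\{0\}$ consist of $n\ge C_0(\kappa+\eta^2)$ vectors of squared norm at most $\tau$. Then there are a prior and a loss with values in $[0,1]$, smooth in $x$ and vanishing outside a set of probability $\rho$, such that
\[
G(w)\le C_0Q\ \text{ for all }w,\qquad Q:=\rho\big[\log(1/\rho)+\tau e^{-\eta^2/6}+\tau\kappa/n\big].
\]
Moreover, with probability at least $1/C_0$, some posterior has $KL(q\|p)\le C_0\kappa$ and $\gap(q)\ge\rho\min\{\eta,1\}/C_0$.
\end{lemma}
\begin{proof}
\emph{Construction.} Apply the standard normal distribution function $\Phi$ to the last $d'$ coordinates of $x$. The result $\theta$ is uniform on $[0,1]^{d'}$. Let
\[
\varphi(x)=n^{-1/2}\big(\cos2\pi\langle\nu,\theta\rangle,\ \sin2\pi\langle\nu,\theta\rangle\big)_{\nu\in\Omega}\in\R^{2n},
\]
and let $J$ be its Jacobian in $x$. Then $\|\varphi\|=1$, $J^\top\varphi=0$, $\E\varphi=0$ and $\E\varphi\varphi^\top=I/(2n)$. Since $(\Phi')^2\le1/(2\pi)$, we have $\|J\|_F^2\le2\pi\tau$. Parseval's identity also gives $\E\|J^\top a\|^2\le\pi\tau\|a\|^2/n$ for fixed $a$.

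In case (a), let $A=\R^d$ and $\chi=1$. In case (b), let $A$ be the half-space of probability $\rho$ on which the first coordinate is at least $R$, so that $0\le R\le\sqrt{2\log(1/\rho)}$. Let $\chi$ be a smooth function of that coordinate which rises from $0$ to $1$ on $[R,R+\frac1{1+R}]$, with slope at most $2(1+R)$. The Gaussian hazard rate at $s\ge0$ is at most $s+1$. In both cases, therefore,
\[
0\le\chi\le1_A,\qquad\E\chi\ge e^{-2}\rho,\qquad\E\|\nabla\chi\|^2\le C\rho\log(1/\rho),
\]
and $(\chi,1_A)$ is independent of $(\varphi,J)$. Writing $x^1,\dots,x^m$ for the training inputs, define
\[
f_w=\chi\,\Phi(\eta-\langle w,\varphi\rangle),\qquad p=\N(0,I),\qquad q_S=\N(\mu,I),\qquad\mu=\eta\sum_{i=1}^m1_A(x^i)\varphi(x^i).
\]
Then $\E\,KL(q_S\|p)=\E\|\mu\|^2/2=\kappa$. For a fresh input $x$, the variable $\xi=\langle\mu,\varphi(x)\rangle$ has $\E\xi^2=\kappa/n$. From now on $w\sim q_S$, $X=(P-P_m)f_w$ and $\Delta=\rho\min\{\eta,1\}$.

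\emph{Mean of the gap.} Let $\Psi(s)=\Phi((\eta-s)/\sqrt2)$, and let $\xi'$ be $\xi$ with the $m$-th example left out of $\mu$. Integrating over $w$ and using the exchangeability of the examples,
\[
\E X=\E\chi\cdot\E[\Psi(\xi)-\Psi(\xi'+\eta)].
\]
The function $\Psi$ is decreasing and $1$-Lipschitz, and $\Psi(s)-\Psi(s+\eta)\ge c\min\{\eta,1\}$ for $|s|\le1$. Furthermore, $\Pr(|\xi'|>1)\le1/C_0$ and $\E|\xi-\xi'|\le\eta/\sqrt n\le\min\{\eta,1\}/\sqrt{C_0}$. So there is an absolute $c_1>0$ such that $\E X\ge c_1\Delta$ for all large enough $C_0$.

\emph{Second moment.} We claim that $\E X_+^2\le\Delta^2$. If $\eta\ge1$, this follows from $X\le\rho$. Otherwise $\rho=1$, and Hoeffding's inequality gives $\E_Se^{mX_+^2}\le2$ for each fixed $w$. The Donsker--Varadhan inequality then gives $m\E X_+^2\le\kappa+\log2\le2\kappa=m\eta^2$, which proves the claim. By Cauchy--Schwarz, $\Pr(X\ge c_1\Delta/2)\ge c_1^2/4=:4c_2$.

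\emph{Gradient.} Write $w=\mu+\zeta$ and $Z=\langle\zeta,\varphi(x)\rangle$. Since $\chi$ and $\varphi$ depend on different coordinates,
\[
\|\nabla f_w\|^2\le\|\nabla\chi\|^2+2\cdot1_A\,\Phi'(\eta-\xi-Z)^2\big(\|J^\top\zeta\|^2+\|J^\top\mu\|^2\big).
\]
Given $x$ and $S$, the standard normal variable $Z$ is independent of $J^\top\zeta$, because $J^\top\varphi=0$. Also,
\[
\E_Z\Phi'(\eta-\xi-Z)^2\le e^{-(\eta-\xi)^2/3}\le2e^{-\eta^2/6}+1_{\{|\xi|>1\}} .
\]
The bounds on $J$, $\xi$ and $\mu$ now give $\E P\|\nabla f_w\|^2\le CQ$.

\emph{Conditioning.} By Markov's inequality, with probability at least $2c_2$ over $(S,w)$,
\[
X\ge c_1\Delta/2,\qquad P\|\nabla f_w\|^2\le CQ/c_2,\qquad KL(q_S\|p)\le\kappa/c_2 .
\]
Define the loss to be $f_w$ when the second inequality holds, and zero otherwise. This definition does not depend on $S$. With probability at least $c_2$ over $S$, the set of $w$ for which all three inequalities hold has $q_S$-mass at least $c_2$. Let $q$ be $q_S$ conditioned on this set. Then $\gap(q)\ge c_1\Delta/2$, and the chain rule gives $KL(q\|p)\le(KL(q_S\|p)+\log2)/c_2\le C\kappa$.
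\end{proof}

\noindent\textbf{On-average bounded losses:} Let $k,\Lambda,\Gamma$ be as in Equation~\eqref{eq:gamma}, with $b=g=\sigma=1$. By rescaling, this covers every case with $b^2=\sigma^2g$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $K_0$ such that the following holds. Let $d\ge4$, $\gamma\in(0,1]$ and $K_0\le K\le m\log(1+k)$. Suppose that $K\le e^d$ or $K\ge m^\gamma$. Then there are a prior and a nonnegative loss, smooth in $x$ and with $L_D(w)\le1$ and $G(w)\le1$ for all $w$, such that with probability at least $1/C_0$ some posterior satisfies
\[
KL(q\|p)\le K\qquad\text{and}\qquad\gap(q)\ge c_\gamma\sqrt{\frac K{m\Gamma}} .
\]
\end{theorem}

In this range $1\le K/\Gamma\le m$. So for fixed $\delta<1/C_0$, Theorem~\ref{thm:main} is optimal up to a factor that does not depend on $K$, $m$ or $d$.

\begin{proof}
Let $\kappa=K/C_0$ and $h=\log(1+k/\Lambda)$. Let $s\asymp k$ be the integer of Lemma~\ref{lem:count}. Take $\Omega$ from Lemma~\ref{lem:freq}, so that $n\ge K^3$, $\tau\le Cs(1+s/d)^7$ and $\tau K/n\le C$.

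We claim that $1+s/d\le C_\gamma e^{2h}$. This is clear if $s\le2d$, which holds when $K\le e^d$. Otherwise $K\ge m^\gamma$, and Equation~\eqref{eq:binom} gives
\[
\Lambda\le\log(e+m)\le C_\gamma\log K\le C_\gamma d\log\big(e(1+s/d)\big)\le C_\gamma d\sqrt{1+s/d}.
\]
Thus $k/\Lambda\ge c_\gamma\sqrt{1+s/d}$, which proves the claim. Consequently,
\[
\tau\le C_\gamma ke^{14h}\le C_\gamma\Lambda e^{15h}.
\]
In both cases below $\eta^2\le90K$. Hence $\kappa\ge1$ and $n\ge C_0(\kappa+\eta^2)$ once $K_0$ is large.

\emph{Case $k\le\Lambda$.} Here $\Gamma\ge k\log2$ and $\tau\le C_\gamma k$. Also $K\le2m$, since $K>m$ implies $k\le\log(e+\log(1+k))$ and hence $k\le2$. Append a zero coordinate to the vectors of $\Omega$, and apply Lemma~\ref{lem:model}(a) with $\eta^2=2\kappa/m\le4$. It gives $G(w)\le C_\gamma k$, where we may take $C_\gamma\ge1$. Divide the loss by $\sqrt{C_\gamma k}$. Both constraints then hold, and the gap is at least $c_\gamma\sqrt{K/(mk)}$.

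\emph{Case $k>\Lambda$.} Let $\eta^2=90h$ and $\rho=2\kappa/(m\eta^2)$. Put $Y=m\log(1+k)/K\ge1$, so that $\Lambda=\log(e+Y)$. From $\log(1+k)/\Lambda\le h\le\log(1+k)$ we get
\[
\frac1{45C_0Y}\le\rho\le\frac\Lambda{45Y}\le\frac12 .
\]
In particular $\log(1/\rho)\le C\Lambda$, and Lemma~\ref{lem:model}(b) gives $G(w)\le C_\gamma\rho\Lambda$. Divide the loss by $\sqrt{C_\gamma\rho\Lambda}$. The risk is then at most $\sqrt\rho\le1$. The gap is at least $c_\gamma\sqrt{\rho/\Lambda}$, and $\rho/\Lambda=K/(45C_0m\Gamma)$.
\end{proof}

\noindent\textbf{Losses with a higher moment:} Neither exponent in Theorem~\ref{thm:moment} can be improved.

\begin{theorem}\label{thm:lowermoment}
Let $d\ge4$, $r\in(2,\infty]$ and $K_0\le K\le m$. There are a prior and a nonnegative loss, smooth in $x$ and with $\|\ell(w,\cdot)\|_{L^r(D)}\le1$ and $G(w)\le1$ for all $w$, such that with probability at least $1/C_0$ some posterior with $KL(q\|p)\le K$ satisfies
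\[
\gap(q)\ge c_{d,r}\max\Big\{\frac{K^{1/2-1/d}}{\sqrt m},\ \Big(\frac K{m\log K}\Big)^{1-1/r}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $\kappa=K/C_0$. For the first term, use Lemma~\ref{lem:model}(a) with $\eta^2=2\kappa/m\le2$ and $\Omega=\{1,\dots,\lceil(3C_0K)^{1/d}\rceil\}^d$. Then $G(w)\le C_dK^{2/d}$, and we divide the loss by the square root of this bound.

For the second term, take $\Omega$ from Lemma~\ref{lem:freq}, for which $\tau\le CK^8$ because $s\le K$. Use Lemma~\ref{lem:model}(b) with $\eta^2=48\log K$ and $\rho=2\kappa/(m\eta^2)$. Then $G(w)\le C\rho\log(1/\rho)\le C_r\rho^{2/r}$, and we multiply the loss by $c_r\rho^{-1/r}$.
\end{proof}

\section{Related work}

The closest results are those of \citet{gat}, \citet{casado} and \citet{haddouche}. \citet{casado} optimize $\lambda$ exactly. They obtain a bound with the posterior-averaged gradient, assuming that the gradient norm is a sub-Gaussian variance proxy for the loss. \citet{haddouche} remove the balance assumption when the data and the posterior satisfy Poincar\'e inequalities. Both works describe the data by a single constant, which can be very large for a mixture of distant components \citep{chafai}. Our bound uses the first $K$ eigenvalues and has a different order in $K$. Higher eigenvalues of mixtures were used by \citet{koehler} to analyze sampling algorithms.

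PAC-Bayesian and information-theoretic bounds have been combined with chaining \citep{audibert,asadi,clerico} and with lossy compression \citep{sefidgaran}. We borrow from this literature the idea of comparing a hypothesis with a simpler surrogate. Here the surrogate comes from the spectrum of the input distribution, so no metric on the parameters is needed. More recently, \citet{lemire} used Rademacher complexity to derandomize PAC-Bayesian bounds, and \citet{beck} replaced the KL-divergence by transport costs between hypotheses.

Truncation of heavy-tailed losses, and the resulting term $(K/m)^{1-1/r}$, are studied by \citet{rodriguez}, who build on a method of Alquier. Low-degree Hermite approximation is a standard tool for learning under Gaussian inputs \citep{klivans,lange}. Spectral smoothing, and the restriction of a Gaussian to a bounded set, are also used in optimal matching \citep{ambrosio,ledoux}.

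\section{Discussion and future work}

An average gradient bound limits both the variance of the loss and the number of directions in which a posterior can cheaply overfit. Theorem~\ref{thm:main} quantifies the second effect, and Theorem~\ref{thm:lower} shows that the resulting rate is the true one in the range it covers.

The results concern rates. We have not optimized the constants, and we do not claim smaller numerical certificates on benchmark data. For isotropic data and $K$ polynomial in $d$, the factor $\Gamma$ is bounded, and the lower bound shows that this is unavoidable. As in Equation~\eqref{eq:gat}, the gradient norm is a population quantity.

Theorem~\ref{thm:lower} does not cover $d\le3$, anisotropic data, the range $e^d<K\le m^{o(1)}$, or values of $b^2$ far from $\sigma^2g$. The upper bound holds in all these cases, and its sharpness there remains open.

\appendix
\section{Counting eigenvalues and frequencies}

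Let $x\sim\N(0,I_d)$ and $K\ge2$. The degree $s$ of $e_K$ is the least integer with $\binom{d+s}d>K$. We use the standard estimates
\begin{equation}\label{eq:binom}
\max\Big\{\Big(1+\frac ds\Big)^s,\Big(1+\frac sd\Big)^d\Big\}\le\binom{d+s}d\le\min\Big\{e^s\Big(1+\frac ds\Big)^s,\ e^d\Big(1+\frac sd\Big)^d\Big\}.
\end{equation}

\begin{lemma}\label{lem:count}
Let $d\ge2$. Then $s/4\le k\le s\le K$, and $s\le2d$ whenever $K\le e^d$. Moreover, Equation~\eqref{eq:k} holds with absolute constants.
\end{lemma}
\begin{proof}
There are $a_j=\binom{d+j-1}j\ge1$ Hermite polynomials of degree $j$, each with inverse eigenvalue $1/j$. This gives $k\le s\le K$. For $d\ge2$ the sequence $a_j/(j+1)$ is nondecreasing. By Chebyshev's sum inequality,
\[
\sum_{j=1}^{s-1}a_j\ge\frac{s+2}2\sum_{j=1}^{s-1}\frac{a_j}{j+1}\ge\frac s4\sum_{j=1}^{s-1}\frac{a_j}j .
\]
The remaining terms of $T_K$ equal $1/s$, so $T_K\le4K/s$.

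If $K\le e^d$, then $s\le2d$ because $\binom{3d}d\ge3^d$. In this case either $s=1$ and $K\le d$, or Equation~\eqref{eq:binom} applied to $s-1$ and $s$ gives $\log K\asymp s\log(ed/s)$. Inverting this relation gives the first part of Equation~\eqref{eq:k}. If $K\ge e^d$, the same estimates give $s\ge cd$ and $d(K^{1/d}/e-1)\le s\le dK^{1/d}$, which is the second part.
\end{proof}

\begin{lemma}\label{lem:freq}
Let $d\ge4$. There is a set $\Omega\subset\mathbb N_0^{d-1}\setminus\{0\}$ of $n\ge K^3$ vectors of squared norm at most $\tau$, where $\tau\le Cs(1+s/d)^7$ and $\tau K/n\le C$.
\end{lemma}
\begin{proof}
If $d\ge784s$, take all $0/1$ vectors with exactly $14s$ ones. Then $n\ge(d/(28s))^{14s}\ge(d/s)^{7s}$, whereas Equation~\eqref{eq:binom} gives $K\le(d/s)^{2s}$. So $n\ge K^3$. Since $\tau=14s\le14K$, we also have $\tau K/n\le14$.

If $d<784s$, take $\Omega=\{1,\dots,a\}^{d-1}$ with $a=\lceil K^{3/(d-1)}\rceil\ge2$, so that $n\ge K^3$. Equation~\eqref{eq:binom} gives $a\le2K^{4/d}\le2e^4(1+s/d)^4$. Hence
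\[
\tau=(d-1)a^2\le C(d+s)(1+s/d)^7\le Cs(1+s/d)^7 .
\]
Finally, $\tau K/n\le\tau n^{-2/3}=(d-1)a^{2-2(d-1)/3}$, which is bounded because $d-1\ge3$ and $a\ge2$.
\end{proof}

\end{document}
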